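# ART at Every Learning Rate: A Sharp Guarantee against Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learning method should come with a guarantee that auxiliary data cannot do much harm. For the Adaptive Robust Transfer Learning (ART) pipeline of Wang, Wu and Ye (2023), and for the progressive mixture rule on which it is built, the known general guarantees require the learning rate to lie below a distribution-dependent threshold. We remove this requirement without changing the algorithm or strengthening the assumptions. Above the threshold, ART still satisfies an oracle inequality with leading constant one, and it loses at most a logarithm of the sample size. For bounded least squares we locate the threshold exactly and prove matching lower bounds on both sides of it. We also show that averaging ART over the orderings of the held-out data gives a fast rate with high probability, at every learning rate.

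## 1 Introduction

Many studies can afford only a small sample from the population of interest, although related data sets are available. Transfer learning tries to exploit these auxiliary data (Pan and Yang, 2010). Its main hazard is negative transfer, in which a poorly matched source makes the final predictor worse than one trained on the primary data alone.

The ART pipeline of Wang et al. (2023) addresses this hazard for arbitrary learning algorithms. It fits one model without transfer and one for each of $M$ auxiliary data sets. It then combines them by exponential weighting, with learning rate $\lambda$, on $n$ held-out primary observations. Their main theorem bounds the expected loss from transfer by $\log(M+1)/(\lambda n)$; it is printed with $\log M$, but there are $M+1$ candidates. The theorem requires $\lambda$ to be smaller than a constant that depends on the unknown noise level. It therefore need not cover either of the values recommended in that paper, namely $\lambda=1$ and a value that grows with the auxiliary sample size.

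The same restriction runs through the literature. The weighting step of ART is the progressive mixture rule (Yang, 2001; Catoni, 2004). For small $\lambda$, Juditsky et al. (2008) and Audibert (2009) showed in considerable generality that it attains the minimax rate $\log(M+1)/n$ of Tsybakov (2003). Høgsgaard et al. (2026) recently proved the same for unaveraged exponential weights, again for small $\lambda$. For large $\lambda$, Lecué and Mendelson (2013) showed that unaveraged weights can have excess risk of order $n^{-1/2}$ with only two candidates. They recovered fast rates under a Bernstein condition, which arbitrary transferred models need not satisfy. Audibert (2007) showed that the deviation rate of the progressive mixture is no better than $n^{-1/2}$. Optimal deviations have been obtained by changing the criterion (Audibert, 2007; Lecué and Rigollet, 2014; Mourtada et al., 2023) or the weight update (Wintenberger, 2017; van der Hoeven et al., 2023).

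In this work, we determine what ART itself does above the threshold, which we call $\lambda_0$. For $\lambda_0<\lambda\le\infty$, its expected excess risk over the best candidate is at most of order

$$
\frac{K}{\lambda_0 n}\log\Big(1+\frac QK\Big),\qquad K=1+\log n,\qquad Q=\frac{(M+1)^{1-\lambda_0/\lambda}}{1+(\lambda_0/\lambda)\log(M+1)}. \tag{1}
$$

No Bernstein condition is needed. For the squared loss on $[0,1]$ we have $\lambda_0=1/2$, and (1) is the exact worst-case order, including the exponent and the denominator of $Q$. To our knowledge, neither the upper nor the lower bound was known. We further show that reshuffling the held-out data, with the weight update unchanged, gives a deviation bound of order $1/n$ up to logarithms.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

Let $T^{(0)}$ be the primary data and $T^{(1)},\dots,T^{(M)}$ the auxiliary data, with $M\ge1$. Let $\mathcal A$ be any learning algorithm. Write $\ell_f(Z)$ for the loss of a predictor $f$ at $Z=(\mathbf X,Y)$.

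> **Algorithm 1: ART with equal initial weights (Wang et al., 2023).**
>
> 1. Split $T^{(0)}$ into a training part and a held-out part $Z_1,\dots,Z_n$, where $n\ge2$.
> 2. Apply $\mathcal A$ to the training part to obtain $g_0$. For $m\ge1$, apply it to the training part stacked with $T^{(m)}$ to obtain $g_m$.
> 3. For $t\ge0$, let $w_t$ be the probability vector with $w_{t,m}\propto\exp\{-\lambda\sum_{i\le t}\ell_{g_m}(Z_i)\}$. Put $f_t=\sum_{m=0}^Mw_{t,m}g_m$.
> 4. Output $\tilde g=n^{-1}\sum_{t=0}^{n-1}f_t$.

We allow $\lambda=\infty$, in which case $w_t$ is uniform on the minimizers of the cumulative loss.

**Remark 1.** Wang et al. suggest repeating the algorithm to stabilize its output. We study repetitions that keep the candidates and reshuffle the held-out data. Their limit $\bar g$ is the average of $\tilde g$ over all $n!$ orderings.

## 3 Theory

The held-out observations are i.i.d. and independent of the other data. We condition on the other data, so the candidates are fixed square-integrable functions. Let $\mathcal C$ be their convex hull, and suppose that $R(f)=E\ell_f(Z)$ is finite on $\mathcal C$. Put

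$$
R^*=\min_mR(g_m),\qquad L=\log(M+1),\qquad K=1+\log n .
$$

Since $R^*\le R(g_0)$, every upper bound below also bounds the negative transfer.

### 3.1 ART at every learning rate

**Assumption 1 (Curvature).** For some $c_1>0$, the map $f\mapsto R(f)-c_1\|f\|_2^2$ is convex on $\mathcal C$.

Only the risk needs to be curved, not the loss. We write $d^2(f,h)=c_1\|f-h\|_2^2$.

**Assumption 2 (Increments).** For some $\lambda_0>0$ and all $f,h\in\mathcal C$, the variable $V=\ell_h(Z)-\ell_f(Z)$ satisfies

$$
E\{e^{uV}-1-uV\}\le u^2d^2(f,h)/\lambda_0\qquad\text{for }|u|\le3\lambda_0 .
$$

Neither assumption requires a candidate to be close to the regression function. Case (i) below is the setting of Theorem 1 of Wang et al.

**Proposition 1.** *Assumptions 1 and 2 hold in each of the following cases.*

*(i) Let $Y=g(\mathbf X)+\sigma(\mathbf X)\epsilon$, with $|g|,\sigma,|g_m|\le A$ and $\sup_{k\ge1}k^{-1}E(|\epsilon|^k\mid\mathbf X)^{1/k}\le A_\epsilon$. Let $\ell_f=\rho(Y-f(\mathbf X))$, where $\rho(v)-c_1v^2$ is convex and $\rho'$ is $2c_2$-Lipschitz. One may take $\lambda_0=c_1/(2e^2B^2)$, where $B=|\rho'(0)|+2c_2A(2+A_\epsilon)$.*

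*(ii) Let $\ell_f=(Y-f(\mathbf X))^2$, with $Y$ and all candidates taking values in $[0,1]$. One may take $c_1=1$ and $\lambda_0=1/2$.*

In both cases $\lambda_0$ is deterministic, so our bounds can also be averaged over the training and auxiliary data. Define

$$
a=\frac{\lambda_0}{\lambda},\qquad Q=\frac{(M+1)^{1-a}}{1+aL}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\lambda\le\lambda_0$, then $ER(\tilde g)-R^*\le L/(\lambda n)$.*

*(b) For each $a_0<1$ there is a constant $C$, depending only on $a_0$, such that whenever $0\le a\le a_0$,*

$$
ER(\tilde g)-R^*\le\frac{CK}{\lambda_0n}\log\Big(1+\frac QK\Big).
$$

Part (a) is the known regime, with the threshold expressed through Assumption 2. Part (b) is new and covers every larger learning rate. Its remainder has order $Q/(\lambda_0n)$ when $Q\le K$, and order $KL/(\lambda_0n)$ when $Q\ge K^2$. In particular, with a fixed number of auxiliary data sets, ART has the rate $1/n$ even at $\lambda=\infty$, where the individual predictors $f_t$ can have excess risk of order $t^{-1/2}$.

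**Remark 2.** Assumption 2 remains true when $\lambda_0$ is decreased. For $\lambda_0<\lambda<2\lambda_0$ we may therefore apply (b) with $\lambda/2$ in place of $\lambda_0$. It follows that, with a universal constant $C$,

$$
ER(\tilde g)-R^*\le \frac{CKL}{n\min(\lambda,\lambda_0)}\qquad\text{for all }\lambda\in(0,\infty].
$$

The classical proof gains curvature from the spread of each weight vector $w_t$, and this spread can vanish as $\lambda\to\infty$. Our proof also uses the disagreement between weight vectors at different times. The principle that averaging benefits from instability goes back to Breiman (1996). We combine it with a correlation inequality in the style of Dembo et al. (2001), the localization idea of Catoni (2007), and quadratic offsets as in Liang et al. (2015).

### 3.2 ART in the worst case

Let $\mathcal E(\lambda,n,M)$ be the supremum of $ER(\tilde g)-R^*$ over all covariate spaces, distributions and candidates in case (ii) of Proposition 1. Here $a=1/(2\lambda)$.

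**Theorem 2.** *(a) If $\lambda\le1/2$, then $\mathcal E(\lambda,n,M)\asymp\min\{1,L/(\lambda n)\}$, with universal constants.*

*(b) If $0\le a\le a_0<1$ and $L\le n^{1/8}$, then, with constants depending only on $a_0$,*

$$
\mathcal E(\lambda,n,M)\asymp\frac Kn\log\Big(1+\frac QK\Big).
$$

Thus a fixed learning rate gives the minimax rate uniformly in $n$ and $M$ if and only if $\lambda\le1/2$. For example, with the recommended value $\lambda=1$ and $n$ sufficiently large, $n\mathcal E$ has order $\sqrt M/\log(M+1)$. With $\lambda=\infty$ it has order $M$.

The additional cost comes from the early weights. Discarding them, as in the suffix averaging of Rakhlin et al. (2012), removes it.

**Proposition 2.** *Let $\check g$ be the average of $f_t$ over $\lceil n/2\rceil\le t\le n$. Under Assumptions 1 and 2, for every $\lambda\in(0,\infty]$,*

$$
ER(\check g)-R^*\le\Big(\frac{32}{\lambda_0}+\frac2\lambda\Big)\frac Ln .
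$$

### 3.3 ART with reshuffling

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\lambda\in(0,\infty]$ and $\delta\in(0,1)$. Put $k=\log\{3n(M+1)/\delta\}$. With probability at least $1-\delta$,*

$$
R(\bar g)-R^*\le\frac{CL}{n}\Big(\frac{k^2}{\lambda_0}+\frac k\lambda\Big),
$$

*where $C$ is a universal constant.*

The estimator does not depend on $\delta$ or $\lambda_0$. The slow deviations found by Audibert (2007) are therefore tied to the use of a single ordering. We do not claim that the logarithms in Theorem 3 are sharp. For bounded problems, the modified procedures cited in the Introduction attain $\{L+\log(1/\delta)\}/n$.

## 4 Conclusion

ART protects against negative transfer at a fast rate however large its learning rate is. The price of exceeding the classical threshold is given by (1), and it is sharp for bounded least squares. Two questions remain open. One is the exact order when $\lambda$ decreases to $\lambda_0$ as $M$ grows, where our constants are not uniform. The other is the optimal logarithmic factor in Theorem 3.

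## Appendix A: Technical Proofs

### A.1 Proof of Proposition 1

Assumption 1 is immediate in both cases.

In case (i), $|V|\le|f-h|\,G$, where $G=|\rho'(0)|+2c_2A(2+|\epsilon|)$. Minkowski's inequality gives $E(G^k\mid\mathbf X)\le(kB)^k\le k!(eB)^k$. Hence, for $k\ge2$,

$$
E|V|^k\le k!\,(eB)^k(2A)^{k-2}\|f-h\|_2^2 .
$$

Since $B\ge4c_1A$, we have $2eAB|u|\le1/2$ for $|u|\le3\lambda_0$. Summing the exponential series gives $E(e^{uV}-1-uV)\le2e^2B^2u^2\|f-h\|_2^2$, as required.

In case (ii), put $z=|f-h|$, so that $|V|\le z(2-z)$. For $|u|\le3/2$ we have $1-|uV|/3\ge(1-z/2)^2$. The inequality $e^v-1-v\le v^2/\{2(1-|v|/3)\}$, valid for $|v|<3$, then gives $e^{uV}-1-uV\le2u^2z^2$. ∎

### A.2 Preliminary lemmas

In Sections A.2, A.3 and A.5 we multiply the loss and $d^2$ by $\lambda_0$. We may then assume that $\lambda_0=1$ and $\lambda=1/a$. Assumption 2 gives

$$
Ee^{u(V-EV)}\le e^{u^2d^2(f,h)},\qquad|u|\le3. \tag{2}
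$$

Letting $u\to0$ in Assumption 2 gives $EV^2\le2d^2(f,h)$, so $R$ is $\sqrt2$-Lipschitz with respect to $d$. By Assumption 1,

$$
\frac{d^2(f,h)}4\le\frac{R(f)+R(h)}2-R\Big(\frac{f+h}2\Big)\le\frac{d(f,h)}{\sqrt2}.
$$

Consequently, on $\mathcal C$,

$$
d^2(f,h)\le8,\qquad|R(f)-R(h)|\le4. \tag{3}
$$

Let $\Delta_m=R(g_m)-R^*$. For a deterministic $h\in\mathcal C$, write

$$
d_m^2=d^2(g_m,h),\qquad e_t=E\langle w_t,\Delta\rangle,\qquad D_t=E\sum_mw_{t,m}d_m^2 .
$$

**Lemma 1.** *Let $I$ be $\{0,\dots,n-1\}$ or $\{\lceil n/2\rceil,\dots,n\}$. Let $g_I$ be the average of $f_t$ over $t\in I$, and take $h=Eg_I$. Then*

$$
ER(g_I)-R^*\le\frac1{|I|}\sum_{t\in I}(e_t-\gamma_tD_t)
$$

*for some $\gamma_t\ge1/16$. For the first choice of $I$, also $\gamma_t\ge1-2\sqrt{t/n}$ when $t\ge1$.*

*Proof.* Put $N=|I|$. Assumption 1 and the variance decomposition around $h$ give

$$
ER(g_I)-R^*\le\frac1N\sum_{t\in I}(e_t-D_t)+Ed^2(g_I,h). \tag{4}
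$$

Take variances and covariances in the inner product that defines $d$. Then $\sigma_t^2:=\operatorname{Var}(f_t)\le Ed^2(f_t,h)\le D_t$.

The predictor $f_t$ is symmetric in $Z_1,\dots,Z_t$. The terms of order $j$ in its orthogonal Hoeffding decomposition therefore have a common variance $v_j$. For $0\le s\le t$ with $t\ge1$,

$$
\operatorname{Var}\{E(f_t\mid Z_1,\dots,Z_s)\}=\sum_{j\ge1}\binom sjv_j\le\frac st\sum_{j\ge1}\binom tjv_j=\frac st\sigma_t^2 .
$$

By Cauchy–Schwarz, $\operatorname{Cov}(f_s,f_t)\le r_{st}(\sigma_s^2+\sigma_t^2)/2$, where $r_{st}=\{\min(s,t)/\max(s,t)\}^{1/2}$ and $r_{00}=1$. Setting $\gamma_t=1-N^{-1}\sum_{s\in I}r_{st}$, we obtain

$$
Ed^2(g_I,h)\le N^{-1}\sum_{t\in I}(1-\gamma_t)D_t .
$$

Together with (4), this proves the stated inequality.

Next, $1-r_{st}\ge|s-t|/(2n)$. For both choices of $I$,

$$
N^{-1}\sum_{s\in I}|s-t|\ge(N^2-1)/(4N)\ge n/8 .
$$

Thus $\gamma_t\ge1/16$. For the first choice and $t\ge1$, we have $\sum_sr_{st}\le t+2\sqrt t(\sqrt n-\sqrt t)\le2\sqrt{tn}$. ∎

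Let $H$ denote Shannon entropy. Define the convex function

$$
\Psi(y)=\max_w\{\langle w,y\rangle+aH(w)\},
$$

where the maximum is over probability vectors. For $a>0$ it equals $a\log\sum_me^{y_m/a}$. For all $a\ge0$ it lies between $\max_my_m$ and $\max_my_m+aL$. Also put

$$
U_{t,m}=\sum_{i\le t}\{\ell_h(Z_i)-\ell_{g_m}(Z_i)-R(h)+R(g_m)\}.
$$

**Lemma 2.** *Let $t\ge1$, $0\le\theta<1$ and $0<\eta\le1$. Put $W_{t,m}=U_{t,m}-\eta td_m^2$. Then*

$$
t\{(1-\theta)e_t-\eta D_t\}\le E\Psi(W_t-\theta t\Delta)-\Psi(-t\Delta). \tag{5}
$$

*In particular,*

$$
e_t-D_t/16\le(16+a)L/t. \tag{6}
$$

*Proof.* The vector $U_t-t\Delta$ differs from the vector of negative cumulative losses by a term common to all coordinates. Hence $w_t$ attains the maximum defining $\Psi(U_t-t\Delta)$. It follows that

$$
\begin{aligned}
(1-\theta)t\langle w_t,\Delta\rangle-\eta t\sum_mw_{t,m}d_m^2
&=\langle w_t,W_t-\theta t\Delta\rangle+aH(w_t)-\Psi(U_t-t\Delta)\\
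&\le\Psi(W_t-\theta t\Delta)-\Psi(U_t-t\Delta).
\end{aligned}
$$

Since $EU_t=0$, Jensen's inequality gives (5).

By (2), $Ee^{\eta W_{t,m}}\le1$, so $E\max_mW_{t,m}\le L/\eta$. To obtain (6), take $\theta=0$ and $\eta=1/16$, and use $\Psi(-t\Delta)\ge0$. ∎

**Lemma 3.** *Let $U_t$ be a random walk with i.i.d. centered increments $\xi$. Suppose that $Ee^{u\xi}\le e^{u^2v}$ for $|u|\le3$, where $0\le v\le8$. Let $1/2\le\eta\le1$ and $W_t=U_t-\eta vt$. There is a universal constant $C$ such that, for all $y\ge0$,*

$$
\sum_{t\ge1}\frac{E(W_t-y)_+}{t}\le\frac{Ce^{-\eta y}}{1+y}.
$$

*Proof.* The case $v=0$ is trivial. Otherwise put $t_1=(1+y)/(18v)$. For $t\le t_1$, Cauchy–Schwarz and Chernoff's bound with $u=3$ give

$$
E(W_t-y)_+\le\{EU_t^2\,P(U_t>y)\}^{1/2}\le\sqrt{2tv}\,e^{(9tv-3y)/2}\le C\sqrt{tv}\,e^{-5y/4}.
$$

These times contribute at most $C\sqrt{1+y}\,e^{-5y/4}\le C'e^{-y}/(1+y)$.

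For the remaining times, let $T$ be the first $t$ with $W_t>y$. We have $z_+\le2e^{\eta z/2}$ and

$$
\sum_{j\ge0}Ee^{\eta W_j/2}\le\sum_{j\ge0}e^{-jv/16}\le24/v .
$$

Apply the strong Markov property at $T$, and then optional stopping to the nonnegative supermartingale $e^{\eta W_t}$. This gives

$$
\sum_{t\ge1}E(W_t-y)_+\le\frac{48}vE\{1(T<\infty)e^{\eta(W_T-y)}\}\le\frac{48}ve^{-\eta y}.
$$

Dividing by $t_1$ bounds the contribution of the times $t>t_1$. ∎

### A.3 Proofs of Theorem 1 and Proposition 2

Proposition 2 follows from Lemma 1 and (6), because every time in the average satisfies $t\ge n/2$.

**Part (a) of Theorem 1.** This is the classical argument; see Juditsky et al. (2008). Conditionally on the first $t$ observations, Assumptions 1 and 2 give

$$
E\sum_mw_{t,m}e^{\lambda(\ell_{f_t}-\ell_{g_m})(Z_{t+1})}\le1-(\lambda-\lambda^2)\sum_mw_{t,m}d^2(g_m,f_t)\le1 .
$$

By Jensen's inequality, $\lambda ER(f_t)\le-E\log\sum_mw_{t,m}e^{-\lambda\ell_{g_m}(Z_{t+1})}$. Summed over $0\le t<n$, the right side telescopes to

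$$
L-E\log\sum_m\exp\Big\{-\lambda\sum_{i\le n}\ell_{g_m}(Z_i)\Big\}\le L+\lambda nR^* .
$$

Convexity of $R$ completes the proof.

**Part (b) of Theorem 1.** We may assume $a>0$. The case $a=0$ then follows by bounded convergence as $\lambda\to\infty$. Take $h=E\tilde g$ and

$$
\theta=\frac1{4(1+L)},\qquad\eta=(1-\theta)^2\ge\frac12,\qquad t_0=\frac{\theta^2n}4 .
$$

By Lemma 1, it suffices to bound $\sum_{t<n}(e_t-\gamma_tD_t)$.

*Step 1: time zero and late times.* The term $t=0$ is at most $4$ by (3). By (6), the terms $t>t_0$ sum to at most

$$
17L\{1+\log(4/\theta^2)\}\le CL\log(2+L).
$$

*Step 2: early times.* For $1\le t\le t_0$ we have $\gamma_t\ge1-\theta$. Thus (5) gives

$$
e_t-\gamma_tD_t\le\frac{A_t+B_t}{(1-\theta)t},
$$

where

$$
A_t=\Psi(-\theta t\Delta)-\Psi(-t\Delta),\qquad B_t=aE\log\sum_mq_{t,m}e^{W_{t,m}/a},
$$

and $q_t$ is the probability vector with $q_{t,m}\propto e^{-\theta t\Delta_m/a}$.

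The function $\varphi(u)=\Psi(-u\Delta)$ is convex, nonincreasing and nonnegative, with $\varphi(0)=aL$. Hence $\sum_{t\ge1}|\varphi'(vt)|\le aL/v$ for $v>0$. It follows that

$$
\sum_{t\ge1}\frac{A_t}t=\int_\theta^1\sum_{t\ge1}|\varphi'(vt)|\,dv\le aL\log(1/\theta)\le CL\log(2+L).
$$

*Step 3: separating the candidates.* Relabel the candidates as $r=1,\dots,M+1$ in order of increasing risk. Then $q_{t,r}\le1/r$ for every $t$. Fix $s\ge0$, and put $x_r=s+a\log r$ and $\kappa_r=e^{-x_r/a}$. We have

$$
\sum_rq_{t,r}e^{W_{t,r}/a}\le e^{s/a}\Big\{1+\sum_r\kappa_r(e^{W_{t,r}/a}-1)_+\Big\}.
$$

By subadditivity of $z\mapsto\log(1+z)$,

$$
B_t\le s+\sum_rE\psi_r(W_{t,r}),\qquad\psi_r(w)=a\log\{1+\kappa_r(e^{w/a}-1)_+\}.
$$

Differentiation shows that $\psi_r(w)=\int(w-y)_+\,dF_r(y)$, where $F_r$ is the distribution on $[0,\infty)$ with

$$
F_r(y)=\frac{\kappa_re^{y/a}}{1-\kappa_r+\kappa_re^{y/a}}\le e^{(y-x_r)/a},\qquad y\ge0 .
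$$

Thus $F_r$ stochastically dominates $(x_r-a\omega)_+$, where $\omega$ is a standard exponential variable. The bound in Lemma 3 is decreasing in $y$, and $1+x_r\le\{1+(x_r-a\omega)_+\}(1+a\omega)$. Applying that lemma with $v=d_r^2$ gives

$$
\sum_{t\ge1}\frac{E\psi_r(W_{t,r})}t\le\frac{Ce^{-\eta x_r}}{1+x_r}E\{e^{a\omega}(1+a\omega)\}=\frac{Ce^{-\eta x_r}}{(1-a)^2(1+x_r)}.
$$

*Step 4: summing over the candidates.* Since $(1-\eta)L\le1/2$, we have $e^{-\eta x_r}\le2e^{-s/2}r^{-a}$. Also,

$$
1+aL\le(1+a\log r)\Big(1+a\log\frac{M+1}r\Big).
$$

Comparison with an integral therefore yields

$$
\sum_{r=1}^{M+1}\frac{r^{-a}}{1+a\log r}\le Q\int_0^1v^{-a}\{1+a\log(1/v)\}\,dv=\frac Q{(1-a)^2}.
$$

Hence

$$
\sum_{1\le t\le t_0}B_t/t\le Ks+C(1-a)^{-4}Qe^{-s/2}.
$$

Choose $s=2\log(1+Q/K)$ and use $z/(1+z)\le\log(1+z)$. Combining the four steps, we obtain

$$
n\{ER(\tilde g)-R^*\}\le CL\log(2+L)+\frac{CK}{(1-a)^4}\log\Big(1+\frac QK\Big). \tag{7}
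$$

*Step 5: absorbing the first term.* Since $Q\ge e^{(1-a_0)L}/(1+L)$, there is $c=c(a_0)>0$ with

$$
\log\{1+Q/(1+L)\}\ge cL .
$$

The map $z\mapsto z\log(1+Q/z)$ is increasing. If $L\le n$, then $K\ge\log(2+L)$, so $K\log(1+Q/K)\ge cL\log(2+L)$. In this case (7) proves the claim. If $L>n$, then $K\log(1+Q/K)\ge\log(1+Q)\ge cn$, and the claim follows from (3). ∎

### A.4 Proof of Theorem 2

The upper bounds follow from Theorem 1 and the fact that the loss is at most one. For the lower bounds we use the unscaled squared loss and take $Y=0$.

**Part (a).** We use repeated constant candidates, as Høgsgaard et al. (2026, Proposition 1) do for unaveraged weights. Put $\Delta=\min\{1/2,L/(\lambda n)\}$. Let $g_0=1/2$ and $g_m=(1/4+\Delta)^{1/2}$ for $m\ge1$. For $t<n$ we have $Me^{-\lambda t\Delta}\ge1/2$, so the candidates $m\ge1$ have total weight at least $1/3$. Hence $\tilde g\ge1/2+\Delta/6$, and the excess risk is at least $\Delta/6$.

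**Part (b).** Constants may now depend on $a_0$, and we may assume $a_0\ge1/2$. The choice $g_0=1/2$ and $g_m=1$ for $m\ge1$ has excess risk at least $1/(4n)$, because of the term $t=0$. Since $K\log(1+Q/K)\le Q$, this settles the case of bounded $Q$. Since $L\le n^{1/8}$, it also settles the case of bounded $n$. We therefore assume that $n$ and $Q$ are large.

*Step 1: parameters.* Put $\mu=1/a_0\in(1,2]$ and $\theta_0=(\mu-1)/2$. Let $x_0\ge1$ be a constant, to be fixed in Step 4. For $s\ge1$, define

$$
x=x_0+aL+s/\theta_0,\qquad\theta=s/x\le\theta_0,\qquad\beta=1+\theta,\qquad N=\lceil xe^{\beta x}\rceil .
$$

Since $\beta x=x+s$, there is a constant $C_1\ge1$ such that $N\le(M+1)e^{C_1s}/(2Q)$ for all $s\ge1$. Choose

$$
J=\big\lfloor\min\{(\log n)/4,\;Qe^{-C_1}\}\big\rfloor\ge2,\qquad s=C_1^{-1}\log(Q/J)\ge1 .
$$

Then $NJ\le M$ and $s\le L$. It follows that $x\le Cn^{1/8}$ and $\theta\ge cn^{-1/8}$. Considering the two possible values of the minimum shows that

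$$
Js\ge cK\log(1+Q/K). \tag{8}
$$

*Step 2: candidates.* Let the coordinates $X_1,\dots,X_M$ be independent uniform signs. Put $\varepsilon_j^2=n^{-1/2}e^{-j/N}$ for $1\le j\le NJ$, and $\varepsilon_j=0$ for all other $j$. With $b^2=1-4n^{-1/4}$, define

$$
g_0=b,\qquad g_j(\mathbf X)=(b^2+2\varepsilon_jX_j+\beta\varepsilon_j^2)^{1/2}.
$$

For large $n$ these functions take values in $[0,1]$, and $R^*=b^2$. Taylor's formula gives

$$
2b(Eg_j-b)=\varepsilon_j^2(\beta-b^{-2})+O(\varepsilon_j^3)\ge\theta\varepsilon_j^2/2,
$$

because $\theta\ge cn^{-1/8}$ dominates $n^{-1/4}$. Since $f^2\ge b^2+2b(f-b)$, we obtain

$$
n\{ER(\tilde g)-R^*\}\ge\frac\theta2\sum_{t<n}E\sum_jw_{t,j}\varepsilon_j^2 . \tag{9}
$$

Fix $t$ and put $\tau_j=t\varepsilon_j^2$. Then $w_{t,j}\propto e^{G_j/a}$, where

$$
G_j=\varepsilon_jS_j-\beta\tau_j/2
$$

and the $S_j$ are independent sums of $t$ uniform signs. When $a=0$, the weights are supported on the maximizers of $G_j$.

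Put $\tau_*=2x/\beta\in[x,2x]$. We consider the times $t$ for which

$$
u:=\log\{t/(\tau_*\sqrt n)\}\in[1,J]. \tag{10}
$$

For large $n$ they lie in $[\sqrt n,n-1]$, and their reciprocals sum to at least $J/4$.

*Step 3: some candidate reaches level $x$.* For $1\le j\le NJ$ we have $\tau_j=\tau_*e^{u-j/N}$. Hence at least $N/(2\sqrt x)$ indices satisfy $\tau_*\le\tau_j\le\tau_*e^{1/\sqrt x}$. For such an index, $G_j\ge x$ is the event $S_j\ge z_j\sqrt t$, where $z_j=(x+\beta\tau_j/2)/\sqrt{\tau_j}$ and

$$
\frac{z_j^2}2=\beta x+\frac{(x-\beta\tau_j/2)^2}{2\tau_j}\le\beta x+2 .
$$

Cramér's theorem (Petrov, 1975, Chapter VIII) states that the ratio of $P(S_j\ge z\sqrt t)$ to the standard normal tail at $z$ tends to one as $t\to\infty$, uniformly over $0\le z\le t^{1/7}$. It applies here because $z_j\le Cn^{1/16}$ and $t\ge\sqrt n$. Thus $P(G_j\ge x)\ge ce^{-\beta x}/\sqrt x$.

By independence and the choice of $N$, at least one of these indices has $G_j\ge x$ with probability at least $c$.

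*Step 4: smaller scales do not dominate.* Call $j$ *small* if $\tau_j\le\theta_0x/8$. This includes all copies of $g_0$. Define

$$
T=\sum_{j\text{ small}}\frac{(e^{\mu G_j}-1)_+}{e^{\mu x}-1}.
$$

Using $Ee^{\mu\varepsilon_jS_j}\ge1$ and $\mu\le2$, we have

$$
E(e^{\mu G_j}-1)_+\le\{E(e^{\mu\varepsilon_jS_j}-1)^2\}^{1/2}\le(e^{8\tau_j}-1)^{1/2}\le\sqrt{8\tau_j}\,e^{4\tau_j}.
$$

The geometric spacing gives $\sum_{j\text{ small}}\sqrt{\tau_j}\le3N\sqrt x$. Since $\beta-\mu\le-\theta_0$,

$$
ET\le Cx^{3/2}e^{-\theta_0x/2}\le1/2,
$$

provided $x_0$ is large enough. The constant $C$ in this display is universal, so $x_0$ depends only on $a_0$. Thus $P(T<1)\ge1/2$. This event is independent of the event in Step 3, because the two involve disjoint sets of indices.

On $\{T<1\}$, every small index has $G_j<x$. For $a>0$, convexity of $y\mapsto y^{1/(a\mu)}$ on $[1,e^{\mu x}]$ gives

$$
e^{G_j/a}\le1+e^{x/a}\frac{(e^{\mu G_j}-1)_+}{e^{\mu x}-1}.
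$$

Since $x\ge aL$, the small indices have total unnormalized weight at most $M+1+e^{x/a}\le2e^{x/a}$. When both events occur, the indices that are not small therefore carry weight at least $1/3$. For $a=0$ they carry all the weight.

It follows that $E\sum_jw_{t,j}\varepsilon_j^2\ge cx/t$ at every time satisfying (10). By (9),

$$
n\{ER(\tilde g)-R^*\}\ge c\,\theta xJ=c\,sJ,
$$

and (8) completes the proof. ∎

### A.5 Proof of Theorem 3

Fix $m^*$ with $\Delta_{m^*}=0$. For $S\subset\{1,\dots,n\}$ of size $t$, let $w_S$ be the weights computed from the observations in $S$. Let $\mathbb A_t$ denote the average over all such sets. Then $\bar g$ has weight vector $\bar w=n^{-1}\sum_{t=0}^{n-1}\mathbb A_tw_S$.

For $t\ge1$ and $0<\eta\le1$, define

$$
\zeta_S(m)=\Delta_m-\frac1t\sum_{i\in S}(\ell_{g_m}-\ell_{g_{m^*}})(Z_i),
$$

$$
\Gamma_S(\eta)=\max_{m,j}\{\zeta_S(m)-\zeta_S(j)-\eta d^2(g_m,g_j)\}\ge0 .
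$$

The average $\zeta(m):=\mathbb A_t\zeta_S(m)$ does not depend on $t$. The variational characterization of the weights gives $\langle w_S,\Delta\rangle\le\langle w_S,\zeta_S\rangle+aL/t$. Hence, for every $j$,

$$
0\le\langle w_S,\Delta\rangle\le\zeta_S(j)+\eta\sum_mw_{S,m}d^2(g_m,g_j)+\Gamma_S(\eta)+\frac{aL}t . \tag{11}
$$

*Step 1: two concentration bounds.* Let $\phi_S$ be a symmetric function of the observations in $S$, and put $N_t=\lfloor n/t\rfloor\ge n/(2t)$. Hoeffding's (1963, Section 5) block representation of U-statistics gives

$$
E\exp(uN_t\mathbb A_t\phi_S)\le(Ee^{u\phi_S})^{N_t}. \tag{12}
$$

By (2), $Ee^{\eta t\Gamma_S(\eta)}\le e^{2L}$. Therefore, with probability at least $1-e^{-k}$,

$$
\mathbb A_t\Gamma_S(\eta)\le\frac{2L}{\eta t}+\frac{2k}{\eta n}. \tag{13}
$$

Next, let $\|\cdot\|_{\psi_1}$ be the sub-exponential Orlicz norm. Independent centered variables satisfy

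$$
\Big\|\sum_i\xi_i\Big\|_{\psi_1}\le C\Big(E\Big|\sum_i\xi_i\Big|+\big\|\max_i|\xi_i|\big\|_{\psi_1}\Big)
$$

(Ledoux and Talagrand, 1991, Theorem 6.21). By (2) and (3), the centered summands of $t\zeta_S(j)$ have $\psi_1$-norm at most $C$. Their maximum therefore has norm at most $C\log(et)\le Ck$. Thus

$$
\|\zeta_S(j)\|_{\psi_1}\le C\nu,\qquad\nu=E|\zeta_S(j)|+k/t .
$$

Write $z_-=\max(-z,0)$ and take $\phi_S=\zeta_S(j)-\zeta_S(j)_-$. This variable has mean $-E|\zeta_S(j)|/2$ and $\psi_1$-norm at most $C\nu$. Apply (12) to its centered version with $u=c/\nu$ for a small universal $c$. This gives

$$
P(\mathbb A_t\phi_S>E\phi_S+\nu/2)\le e^{-c'N_t}.
$$

Put $t_0=\lfloor n/(C_0k)\rfloor$ for a sufficiently large universal $C_0$. For each $j$ and each $t\le t_0$, it follows that with probability at least $1-e^{-k}$,

$$
\zeta(j)\le\mathbb A_t\{\zeta_S(j)_-\}+k/t . \tag{14}
$$

If $t_0=0$, the theorem follows from (3). Otherwise put $\eta'=t_0/(8n)$. By a union bound, with probability at least $1-\delta$, inequality (13) holds for all $t$ and both $\eta\in\{1/4,\eta'\}$, and (14) holds for all $j$ and all $t\le t_0$. We work on this event.

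*Step 2: small subsets control the full-sample fluctuation.* Put $\mathcal V=\sum_m\bar w_md^2(g_m,\bar g)$. Let $g_j$ be a candidate nearest to $\bar g$, and set $\mathcal V_t=\mathbb A_t\sum_mw_{S,m}d^2(g_m,g_j)$. Then

$$
\frac1n\sum_{t<n}\mathcal V_t=\mathcal V+d^2(g_j,\bar g)\le2\mathcal V .
$$

Some $t\in(t_0/2,t_0]$ therefore satisfies $\mathcal V_t\le4n\mathcal V/t_0$. The right side of (11) is nonnegative, so its last three terms bound $\zeta_S(j)_-$. Averaging this bound at $\eta=\eta'$ and using (13) and (14) gives

$$
\zeta(j)\le\eta'\mathcal V_t+\mathbb A_t\Gamma_S(\eta')+\frac{aL+k}t\le\frac{\mathcal V}2+\frac{CL(k^2+ak)}n . \tag{15}
$$

The last step uses $1/\eta'\le Ck$ and $1/t\le Ck/n$.

*Step 3: conclusion.* Average (11) with $\eta=1/4$ over all $S$ and over $1\le t<n$. Bound the term $t=0$ by (3). Using (13) and (15), we obtain

$$
\langle\bar w,\Delta\rangle\le\zeta(j)_++\frac{\mathcal V}2+\frac{4+(8+a)LK+8k}n\le\mathcal V+\frac{CL(k^2+ak)}n .
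$$

Assumption 1 gives $R(\bar g)-R^*\le\langle\bar w,\Delta\rangle-\mathcal V$. Undoing the scaling by $\lambda_0$ proves the theorem. ∎
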